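# The Rounds vs. Queries Tradeoff for Noisy Formula Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that evaluating a read-once AND/OR formula on $n$ variables in $r$ rounds of noisy queries takes $\Theta((n\log n)/r)$ queries in the worst case, for every $r\le \log n/(\log\log n)^2$. Thus $r$ rounds save a factor of $r$ and no more. For a single OR, in contrast, Goyal and Saks showed that each additional round replaces the overhead by its logarithm. Our upper bound is deterministic, tolerates adversarial noise, and holds for formulas of any depth and of size $n\,\mathrm{polylog}\,n$. We also give read-once formulas for which $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient to achieve $O(n)$ queries.

**Key words and phrases:** noisy computation, decision trees, rounds of adaptivity, read-once formulas

## 1 Introduction

Suppose that each query to an input bit is answered incorrectly with a fixed probability $\varepsilon\in(0,1/2)$. Any function of $n$ bits can still be computed with $O(n\log n)$ queries, all made at once. For some functions an adaptive algorithm can remove the logarithmic overhead. This paper is about how much adaptivity that takes.

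### 1.1 Noisy evaluation of formulas

A *parallel noisy decision tree* (PNDT) makes its queries in rounds, choosing the queries of each round from the answers to the earlier ones. The model is due to Newman [9], and its best understood problem is $\mathsf{OR}_n$. With one round, $\Omega(n\log n)$ queries are needed [10]. Feige, Raghavan, Peleg and Upfal [5] showed that $O(n)$ adaptive queries suffice, and Newman achieved this in $O(\log^* n)$ rounds. Goyal and Saks [6] found the whole tradeoff: $r$ rounds require $\Theta(n\log^{(r)}n)$ queries, where $\log^{(r)}$ is the $r$-fold iterated logarithm. Iterated logarithms also govern the number of rounds in noisy selection problems [1, 3].

Goyal and Saks suggested looking for tradeoffs for other functions. We ask whether their tradeoff survives composition. If ORs and ANDs are nested to form a formula, does each round still remove a logarithm?

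There is some reason to expect so. Linear-size formulas of constant depth can be evaluated with $O(n)$ noisy queries [5, Section 6] (see also [9]), and all the gates of a formula can be worked on simultaneously. Nevertheless, the tradeoff has a different form.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1/2)$. Let $n$ be sufficiently large and let $1\le r\le \log n/(\log\log n)^2$. The number of queries needed by an $r$-round PNDT, maximized over read-once formulas with at most $n$ variables, is*
$$\Theta\!\left(\frac{n\log n}{r}\right).$$
*This holds for deterministic and for randomized PNDTs, under random and under adversarial noise.*

The theorem combines the following two bounds.

**Theorem 1.2.** *Let $F$ be a formula of size $L$ on $n$ variables, where $2\le n\le L$, and let $r\ge1$. There is a deterministic $r$-round PNDT that computes $F$ under adversarial noise with*
$$O\!\left(\frac{n\log n}{r}+n\log(2r)\log\frac{2rL}{n}\right)$$
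*queries.*

If $L\le n\,\mathrm{polylog}\,n$ and $r\le\log n/(\log\log n)^2$, the second term is $O(n(\log\log n)^2)$ and is absorbed by the first. There is no restriction on the depth of $F$.

**Theorem 1.3.** *Let $n$ be sufficiently large and let $1\le r\le \log n/(30\log\log n)$. There is a monotone read-once formula $\mathsf{PATH}_{n,r}$, with at most $n$ variables and of unbounded fan-in depth $4r+2$, such that every randomized $r$-round PNDT computing it under random noise makes $\Omega((n\log n)/r)$ queries.*

In particular, for each fixed $r$ there is a constant-depth read-once formula on which $r$ rounds improve on one round by only a constant factor.

The algorithm for Theorem 1.2 evaluates subformulas in increasing order of size and spot-checks a small part of each certificate it finds. A check may expose an error far below the subformulas currently being evaluated, and there is no time to go back. Instead the correction moves up the formula at twice the speed of the evaluation. We show that it catches up before errors can accumulate.

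The proof of Theorem 1.3 first replaces noisy queries by a smaller number of exact ones. This is the method of [5], developed further by Gu, Li and Xu [7, 8] for lower bounds with unrestricted adaptivity. The main step is a bound on rounds in the resulting game. Where [6] eliminates one round at a time, we follow a planted path through a tree and use a second moment estimate to show that a round reveals only one more of its vertices.

### 1.2 Rounds needed for a linear number of queries

The formulas of Theorem 1.3 become easy when the number of rounds is multiplied by a constant.

**Theorem 1.4.** *Let $n$ be sufficiently large and let $\log\log n\le r\le \log n/(30\log\log n)$. Under random noise, $\mathsf{PATH}_{n,r}$ is computed by a randomized PNDT with $O(r)$ rounds and $O(n)$ queries. Hence $\Theta(r)$ rounds are necessary and sufficient to compute it with $O(n)$ queries.*

So a read-once formula of linear noisy complexity may need $\Theta(\log n/\log\log n)$ rounds to attain that complexity. The best published lower bound that we know of for any read-once formula is the $\Omega(\log^*n)$ bound of [6].

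Round hierarchies for noise-free decision trees are known, for example through pointer following [2]. They concern algorithms that can see only part of the input. Here the algorithm may query the entire input many times, and the need for rounds is caused by the noise alone.

**Organization of the paper.** Section 2 gives definitions and a weight inequality for formulas. Theorem 1.2 is proved in Section 3, Theorem 1.3 in Section 4, and Theorem 1.4 in Section 5. Section 6 lists open problems.

## 2 Preliminaries

In each round a PNDT submits a list of variables, possibly with repetitions, and receives one answer for each entry. Rounds and queries are counted in the worst case. The PNDT *computes* $f$ if on each input it outputs the value of $f$ with probability at least $3/4$. Logarithms are to base 2, and implicit constants may depend on $\varepsilon$.

### 2.1 Noise models

Under *random noise*, the answers are wrong independently with probability $\varepsilon$. Under *adversarial noise*, the queries are answered in the order listed, and each answer is wrong with conditional probability at most $\varepsilon$ given everything before it. This includes random noise. It also includes the static and clairvoyant adversaries of Feige and Kilian [4], as defined by families of noise distributions in [6, Section 2.1].

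In either model, the majority of $O(\log(1/\eta))$ queries to a variable is wrong with probability at most $\eta$, for any $\eta\le1/2$. To *read* a variable is to take such a majority with $\eta=1/(20n)$. Our algorithms store the result and never read a variable twice. We may therefore analyze them as though reading were exact, and add $1/20$ to the error probability.

### 2.2 Formulas and weights

A *formula* is a rooted binary tree with AND and OR gates at its internal nodes and literals at its leaves. A gate of larger fan-in abbreviates a tree of binary gates. The formula is *read-once* if no variable occurs twice. The *size* $|v|$ of a node $v$ is the number of leaves below it, and $\mathrm{val}(v)$ is its value on the input.

Call AND a *0-gate* and OR a *1-gate*, so that one child of value $b$ forces a $b$-gate to have value $b$. A *$b$-tree at $v$* is a connected set of nodes with top node $v$ that contains at most one child of each $b$-gate.

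If $\mathrm{val}(v)=b$, a *certificate* for $v$ is obtained by descending from $v$, taking one child of value $b$ at each $b$-gate and both children at every other gate. It is a $b$-tree, and all its nodes have value $b$.

Let $u$ be a descendant of $v$, possibly $v$ itself. Define
$$W_b(u,v)=\prod \frac{|g|}{|g'|},$$
where the product is over the edges from a parent $g$ to a child $g'$ on the path from $v$ to $u$ for which $g$ is a $b$-gate. These weights multiply along paths, and $W_0(u,v)W_1(u,v)=|v|/|u|$. They satisfy a form of Kraft's inequality.

**Lemma 2.1.** *If $U$ is a set of pairwise incomparable nodes in a $b$-tree at $v$, then*
$$\sum_{u\in U}|u|\,W_b(u,v)\le |v|,\qquad\text{or equivalently,}\qquad \sum_{u\in U}\frac1{W_{1-b}(u,v)}\le1 .$$

*Proof.* We prove the first form by induction. It is clear if $U\subseteq\{v\}$, so suppose otherwise. If $v$ is a $b$-gate, then $U$ lies under a single child $v'$. Passing from $v'$ to $v$ multiplies both sides by $|v|/|v'|$. If $v$ is not a $b$-gate, the weights do not change, and we add the inequalities for its two children. □

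## 3 Tradeoff upper bounds for formulas

In this section we prove Theorem 1.2. For $r\le8$ we read every variable. For $r\ge9$, set
$$d=\left\lfloor\frac{r-1}{4}\right\rfloor,\quad K=L^{1/d},\quad \Lambda=\frac{20d^2L}{n},\quad \kappa=\lceil\log d\rceil,\quad \alpha=\frac1{2K\Lambda^2},\quad \eta=\frac{\alpha}{\Lambda^{\kappa}} .$$
The algorithm has one initial round, followed by $d\ge 2$ stages of four rounds each.

### 3.1 Cutting the formula into cells

The *level* of a node $v$ is $\lceil\log_K|v|\rceil$. The leaves are the nodes of level $0$, and the root has level $d$. A *head* is the root or a node whose parent has a higher level. Distinct heads of the same level are incomparable, so their sizes sum to at most $L$.

Let $v$ be a head of level $j\ge1$. Its *cell* consists of $v$ and its descendants of level $j$. Its *inputs* are the nodes outside the cell whose parents are in the cell. The inputs are heads of lower level, and their sizes sum to $|v|$.

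The nodes of the cell that have no child in the cell are incomparable and have size greater than $K^{j-1}$. There are therefore fewer than $K$ of them. Fix a partition of the cell into fewer than $K$ downward paths, each ending at one of these nodes.

Consider one such path $g_1,\dots,g_l$, listed from the top. For $a<l$, let $w_a$ be the child of $g_a$ that is not on the path. Let $w_l$ and $w_{l+1}$ be the two children of $g_l$. Each $w_a$ is either an input or the top of another path.

For $a\le l$, a value $b$ is *decisive* for $w_a$ if $g_a$ is a $b$-gate. Both values are decisive for $w_{l+1}$. The path acts as a decision list: $g_1$ takes the value of the first $w_a$ whose value is decisive.

### 3.2 The algorithm

To *read a node* is to read all the variables below it. A node is *known* once all those variables have been read. The algorithm gives each head $v$ an estimate $e(v)$, which is never revised. For a head of positive level it first computes a tentative value $t(v)$ and a set $C(v)$ of inputs supporting that value.

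A *chain from $v_0$* is a sequence of heads $v_0,v_1,\dots,v_s$ such that $v_{i+1}\in C(v_i)$ and $t(v_i)=t(v_0)$ for all $i<s$.

> **Algorithm EVAL**
>
> **Initial round.** Estimate each variable by a majority that is wrong with probability at most $\eta$. This defines $e(\ell)$ for every leaf $\ell$.
>
> **Stage $j$, for $j=1,\dots,d$.** Steps 1 and 2 are performed in parallel for all heads $v$ of level $j$.
>
> 1. *Evaluate (one round).* On each path in the cell of $v$, list in order the inputs $w_a$ for which $e(w_a)$ is decisive. Read the longest initial segment of this list that has total size at most $|v|/(K\Lambda)$.
>
>    Evaluate the cell, using the true value of each known input and the estimate of every other input. Let $b=t(v)$ be the result. Construct a certificate for this computation, stopping at the inputs. At a $b$-gate $g_a$, choose $w_a$ whenever its computed value is $b$. Let $C(v)$ be the set of inputs reached.
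>
> 2. *Check (one round).* Read every head $u$ that ends a chain from $v$ and satisfies $W_{t(v)}(u,v)\ge\Lambda$.
>
> 3. *Repair (two rounds).* In each of these rounds, read every head $w$ with level in $\{1,\dots,j\}$ for which some $u\in C(w)$ is known and has $\mathrm{val}(u)\ne t(w)$.
>
> At the end of the stage, for each head $v$ of level $j$, set $e(v)=\mathrm{val}(v)$ if $v$ is known, and $e(v)=t(v)$ otherwise.
>
> **Output** the estimate of the root.

### 3.3 Analysis

Fix the input and assume that reading is exact. The execution is then determined by the initial round. Call a head $v$ *wrong* if $e(v)\neq\mathrm{val}(v)$. Call a head $v$ of positive level *faulty* if some $u\in C(v)$ has $\mathrm{val}(u)\ne t(v)$.

The main point is that the probability of being wrong does not grow with the level.

**Lemma 3.1.** *Every head is wrong with probability at most $\alpha$.*

*Proof.* For leaves this holds because $\eta\le\alpha$. Let $v$ be a head of positive level, and put $b=1-\mathrm{val}(v)$. Fix a certificate $T$ for the true value of $v$, depending only on the input. Since $T$ is a $(1-b)$-tree, Lemma 2.1 shows that at most $\Lambda^\kappa$ of its leaves $\ell$ satisfy $W_b(\ell,v)\le\Lambda^\kappa$. We show that if $v$ is wrong, then one of these leaves is wrong. A union bound then gives probability at most $\Lambda^\kappa\eta=\alpha$.

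Suppose that $v$ is wrong. Then $v$ is not known at the end of its stage, and $t(v)=b$. At every gate common to $T$ and the certificate constructed in Step 1, one of the two takes one child and the other takes both. Descending in both, we reach an input $u\in C(v)\cap T$. Its true value is $1-b$, but Step 1 used the value $b$. Hence $e(u)=b$, and $u$ is wrong.

Repeating this argument gives a chain
$$v=v_0,v_1,\dots,v_s=\ell$$
of wrong heads in $T$, where $\ell$ is a leaf and $s\le d$. Let $j_i$ be the level of $v_i$. For $i<s$, the head $v_i$ is not known at the end of stage $j_i$. We claim that
$$W_b(v_{a'},v_a)<\Lambda\qquad\text{whenever }0\le a<a'\le\min(s,\,2a+2). \tag{3.1}$$

Suppose that (3.1) fails for some $a$ and $a'$. Then $v_{a'}$ is known after Step 2 of stage $j_a$. From that moment on, let $y$ be the least index for which $v_y$ is known. Initially $y\le a'$, and $y$ never increases.

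Consider a repair round of stage $j_i$, where $i\le a$. The head $v_i$ is not known, and neither are its ancestors, so $y\ge i+1$. Thus $v_{y-1}$ has level in $\{1,\dots,j_i\}$. The set $C(v_{y-1})$ contains the known head $v_y$, whose value differs from $t(v_{y-1})=b$. So $v_{y-1}$ is read in this round, and $y$ decreases.

The stages $j_a,j_{a-1},\dots,j_0$ contain $2a+2\ge a'$ repair rounds. Hence $v_0$ is known at the end of stage $j_0$. This contradiction proves (3.1).

Now cut the chain at the indices $2^{i+1}-2$, that is, at $0,2,6,14,\dots$. Since $2^{\kappa+1}-2\ge d$, there are at most $\kappa$ segments. Each has weight less than $\Lambda$ by (3.1). Therefore $W_b(\ell,v)\le\Lambda^\kappa$, as required. □

The next lemma controls the cost of the repairs.

**Lemma 3.2.** *Every head $v$ of positive level is faulty with probability at most $1/\Lambda$.*

*Proof.* On each path in the cell of $v$, let $a^*$ be the first index for which $\mathrm{val}(w_{a^*})$ is decisive. This index depends only on the input. Consider two conditions:

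1. On every path, if $w_{a^*}$ is an input, then it is not wrong.
2. The wrong inputs of $v$ have total size at most $|v|/(K\Lambda)$.

By Lemma 3.1, the first fails with probability at most $K\alpha$. By Lemma 3.1 and Markov's inequality, the second fails with probability at most $K\Lambda\alpha$. The sum is at most $1/\Lambda$. We show that $v$ is not faulty when both conditions hold.

An input $w_a$ with $a<a^*$ appears on the list of Step 1 exactly when it is wrong. These inputs form an initial segment of the list, so by the second condition they are all read. Together with the first condition, this shows that the evaluation uses the true value of every input $w_a$ with $a\le a^*$. By induction from the lower paths upward, it also finds the true value of the top of every path.

The certificate can enter a path only at its top. By the rule for choosing children, it then includes no $w_a$ with $a>a^*$. So each input in $C(v)$ was used with its true value, and that value is $t(v)$. □

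*Proof of Theorem 1.2.* We first bound the expected number of variables read.

For a head $v$, Step 1 reads nodes of total size at most $|v|/\Lambda$, because its cell has fewer than $K$ paths. The certificates along the chains from $v$ together form a $t(v)$-tree at $v$. Applying Lemma 2.1 to the maximal nodes read in Step 2 shows that they also have total size at most $|v|/\Lambda$. Summed over all levels, these two steps read at most $2dL/\Lambda$ variables.

Step 3 reads only faulty heads. By Lemma 3.2, the expected total size of the faulty heads is at most $dL/\Lambda$. The expected number of variables read is therefore at most
$$\frac{3dL}{\Lambda}=\frac{3n}{20d}.$$

Modify EVAL to halt if it is about to exceed $n/d$ variables read. It halts in this way with probability at most $3/20$. The root is wrong with probability at most $\alpha<1/20$, and inexact reading contributes at most $1/20$. The total error probability is below $1/4$.

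The algorithm has $4d+1\le r$ rounds, and its number of queries is
$$O\!\left(n\log\frac1\eta+\frac nd\log n\right)=O\!\left(\frac{n\log L}{d}+n\log d\,\log\frac{dL}{n}\right).$$
Since $d=\Theta(r)$ and $\log L=\log n+\log(L/n)$, this is the stated bound. □

## 4 Tradeoff lower bounds for formulas

EVAL relies on the results at one level to decide where to spend its queries at the next. We now construct a formula on which this dependence cannot be avoided.

Let $n$ and $r$ be as in Theorem 1.3. For the rest of the paper, set
$$d=2r+1,\qquad m=\lfloor n^{1/(3d)}\rfloor,\qquad s=\left\lfloor\frac{n}{2dm^d}\right\rfloor,\qquad M=sm^d .$$
Since $d\le 3r\le\log n/(10\log\log n)$, for large $n$ we have
$$m\ge\log^3n,\qquad \log m=\Theta\!\left(\frac{\log n}{r}\right),\qquad s\ge m^d,\qquad \frac n3\le dM\le \frac n2. \tag{4.1}$$

**Definition 4.1.** Take a complete $m$-ary tree of height $d$. Each vertex $w$ of height $0$, called a *source*, has one variable $y_w$. Each vertex $u$ of height $h\ge1$ has its own *block* $X_u$ of $sm^h$ variables. Define
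$$F_w=y_w,\qquad F_u=\Big(\bigwedge_{x\in X_u}x\Big)\wedge\Big(\bigvee_{u'\text{ a child of }u}F_{u'}\Big).$$
The formula at the root is $\mathsf{PATH}_{n,r}$.

This formula is monotone and read-once, and it has depth $2d=4r+2$. The blocks at each positive height contain $M$ variables in all, so there are $dM+m^d\le n$ variables.

A block variable of value $0$ is a *defect*. A vertex is *closed* if its block contains a defect, and *open* otherwise. The formula asks whether some source with $y_w=1$ has only open ancestors.

Our hard inputs contain many decoy sources with $y_w=1$, each blocked by a defect in one of its ancestors. Few vertices are closed. However, a typical vertex of height $h$ has many decoys below it that are blocked at height $h-1$. Until these are eliminated, all vertices of height $h$ look about equally promising.

### 4.1 The probing game

Fix a *rate* $\pi>0$. A *token* is a pair $(w,x)$, where $w$ is a source and the *target* $x$ belongs to the block of an ancestor $u$ of $w$. If $u$ has height $h$, the *mean* of the pair is
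$$\frac{\pi}{m^h|X_u|}.$$

Under the distribution $\mathbb P_0$, each pair independently occurs a Poisson number of times with its mean. Thus each block receives $\pi$ tokens in expectation. The distribution $\mathbb P_w$ adds one *planted* token, which has source $w$ and no target. Under $\mathbb P_1$, we choose a uniformly random source $w^*$ and sample from $\mathbb P_{w^*}$.

A player is first told how many tokens each source has, counting the planted token if there is one. In each of $r$ rounds she *probes* a set of block variables and learns all the tokens with those targets. She then accepts or rejects.

**Lemma 4.2.** *Let $\delta=\sqrt{2/(\pi m)}$. A player who always makes at most $T$ probes satisfies*
$$\mathbb P_1[\text{accept}]-\mathbb P_0[\text{accept}]\le\frac{2T}{rM}+3\delta .$$

By averaging, we may assume that the player is deterministic. Let $\mathcal F_t$ describe her view after $t$ rounds. The probes of round $t+1$ are determined by $\mathcal F_t$.

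A vertex $u$ is *cleared* once at least half of $X_u$ has been probed. Let $\tau(u)\in\{1,\dots,r,\infty\}$ be the round in which this happens. Write $u_h(w)$ for the ancestor of $w$ at height $h$, and put
$$\sigma_0(w)=0,\qquad \sigma_h(w)=\max_{1\le g\le h}\tau(u_g(w)).$$

The next lemma says that the player gains little evidence for an ancestor of the planted source until she has cleared all the ancestors below it.

**Lemma 4.3.** *Let $u$ have height $h\ge2$. Let $\theta\le r$ be a stopping time, and let $G\in\mathcal F_\theta$. Then*
$$\frac1{m^h}\sum_{w\text{ below }u}\mathbb P_w\big[G\text{ and }\theta<\sigma_{h-1}(w)\big]\le \mathbb P_0[G]+\delta,$$
*where the sum is over the sources below $u$.*

*Proof.* Let $N_w(t)$ be the number of tokens with source $w$ that have not been revealed after $t$ rounds. Let $\mu_w(t)$ be the total mean of the pairs $(w,x)$ with $x$ still unprobed. Both are determined by the view. When $\mu_w(t)>0$, put
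$$Y_w(t)=\frac{N_w(t)}{\mu_w(t)}.$$

The $\mathbb P_0$-probability of a view at time $t$ is a product of Poisson probabilities. There is one factor for each pair with a probed target. There is also one factor for each source $w$, namely the probability that a Poisson variable of mean $\mu_w(t)$ equals $N_w(t)$. Under $\mathbb P_w$, the only change is that $N_w(t)$ is replaced by $N_w(t)-1$ in this last factor. Consequently,
$$\mathbb P_w[\text{view}]=Y_w(t)\,\mathbb P_0[\text{view}]\qquad\text{whenever }\mu_w(t)>0. \tag{4.2}$$

We now work under $\mathbb P_0$. Given $\mathcal F_t$, the unrevealed tokens have independent targets, each distributed over the unprobed variables in proportion to the means for its source. So the variables $N_w(t+1)$ are conditionally independent, and when $\mu_w(t)>0$,
$$N_w(t+1)\sim\mathrm{Bin}\!\left(N_w(t),\frac{\mu_w(t+1)}{\mu_w(t)}\right). \tag{4.3}$$

If $t<\sigma_{h-1}(w)$, then some ancestor of $w$ with height in $\{1,\dots,h-1\}$ is uncleared. In that case
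$$\mu_w(t)\ge\lambda:=\frac{\pi}{2m^{h-1}} .$$
Since probes are determined one round ahead, $\sigma_{h-1}(w)-1$ is a stopping time. Let $Z_w$ be the process $Y_w$ stopped at this time.

By (4.3), the processes $Z_w$ are martingales with conditionally independent increments. Their initial values are independent and have mean $1$. Optional stopping gives
$$\mathbb E_0[Z_w(\theta)]=1,\qquad \mathbb E_0[Z_w(\theta)Z_{w'}(\theta)]=1\quad(w\ne w').$$

By (4.3) again, the process $N_w(N_w-1)/\mu_w^2$, stopped at the same time as $Z_w$, is a martingale with mean $1$. Since
$$Y_w^2=\frac{N_w(N_w-1)}{\mu_w^2}+\frac{Y_w}{\mu_w},$$
we obtain $\mathbb E_0[Z_w(\theta)^2]\le1+1/\lambda$.

Let $\bar Z$ be the average of $Z_w(\theta)$ over the $m^h$ sources below $u$. It has mean $1$ and variance at most $1/(\lambda m^h)=\delta^2$. On the event $\theta<\sigma_{h-1}(w)$ we have $Y_w(\theta)=Z_w(\theta)$, and $Z_w$ is always nonnegative. By (4.2), the left side of the lemma is therefore at most
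$$\mathbb E_0[\mathbf 1_G\bar Z]\le\mathbb P_0[G]+\mathbb E_0|\bar Z-1|\le\mathbb P_0[G]+\delta .\qquad\square$$

*Proof of Lemma 4.2.* Apply Lemma 4.3 at the root, with $\theta=r$ and with $G$ the event of acceptance. This gives
$$\mathbb P_1[\text{accept and }\sigma_{d-1}(w^*)>r]\le\mathbb P_0[\text{accept}]+\delta. \tag{4.4}$$
It remains to bound the probability that $\sigma_{d-1}(w^*)\le r$.

Call a height $h\in\{2,\dots,d-1\}$ *early* if
$$\tau(u_h(w^*))\le\min(r,\sigma_{h-1}(w^*)).$$
Suppose that $\sigma_{d-1}(w^*)\le r$. The nondecreasing integer sequence $\sigma_0(w^*),\dots,\sigma_{d-1}(w^*)$ has $2r$ steps, and at most $r$ of them are strict increases. The first step is strict. Every height at which the sequence does not increase is early, so at least $r$ heights are early.

For a vertex $u$ of height $h$, apply Lemma 4.3 with $\theta=\min(\tau(u)-1,r)$ and $G=\{\tau(u)\le r\}$. Averaging over $u$ gives
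$$\mathbb P_1[h\text{ is early}]\le\mathbb E_0[\phi_h]+\delta,$$
where $\phi_h$ is the fraction of vertices of height $h$ that are eventually cleared. Clearing them takes at least $\phi_hM/2$ probes, so $\sum_h\phi_h\le2T/M$. By Markov's inequality,
$$\mathbb P_1[\sigma_{d-1}(w^*)\le r]\le\frac{2T/M+(d-2)\delta}{r}\le\frac{2T}{rM}+2\delta .$$
Adding this to (4.4) proves the lemma. □

### 4.2 Proof of Theorem 1.3

Suppose that an $r$-round PNDT computes $\mathsf{PATH}_{n,r}$ with $Q$ queries under random noise. We turn it into a player for the probing game.

**The inputs.** Generate tokens at rate $p=1/(20d)$. Set $y_w=1$ exactly when some token has source $w$. Make a block variable a defect exactly when it is the target of some token.

Without a planted token, every source with $y_w=1$ has a closed ancestor, so the formula is $0$. With a planted token, the formula is $1$ unless one of the $d$ ancestors of $w^*$ is closed. That happens with probability at most $dp=1/20$.

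Say that there is a *collision* if two tokens have the same target. A variable in $X_u$ receives a Poisson number of tokens with mean $p/|X_u|$. There are fewer than $m^d\le s$ blocks, each of size at least $s$. So the probability of a collision is at most
$$\sum_u\frac{p^2}{2|X_u|}\le\frac{p^2}{2}.$$

**Hiding defects.** Put
$$\rho=\frac{\varepsilon}{1-\varepsilon},\qquad k=\left\lfloor\frac{\log m}{2\log(1/\rho)}\right\rfloor,\qquad\gamma=\rho^k\ge m^{-1/2}.$$
Let $D_b$ be the distribution of $k$ noisy answers for a variable of value $b$. Then $D_0\ge\gamma D_1$ pointwise. Hence there is a distribution $D'$ such that
$$D_0=\gamma D_1+(1-\gamma)D'. \tag{4.5}$$

Independently mark each unplanted token *hidden* with probability $\gamma$, and *visible* otherwise. By Poisson thinning, the hidden tokens, together with the planted token if there is one, form an instance of the probing game at rate $\pi=\gamma p$. The visible tokens are independent of this instance, so the player can generate them herself.

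**The simulation.** The player now knows every $y_w$, and she answers queries to these variables by adding her own noise. She treats a block variable $x$ as follows.

- If $x$ is the target of a visible token, she draws its first $k$ answers from $D'$. Later answers are fresh noisy copies of $0$.
- Otherwise she draws its first $k$ answers from $D_1$. If the PNDT makes a $(k+1)$st query to $x$, she probes $x$ in that same round and so learns its value. This answer and all later ones are fresh noisy copies of that value.

She accepts if the PNDT outputs $1$. She uses $r$ rounds and at most $T=Q/(k+1)$ probes.

Condition on a collection of tokens with no collision, but not on their marks. Each defect then has exactly one token, which is hidden independently with probability $\gamma$. By (4.5), the simulated answers have exactly the distribution given by random noise. The player therefore satisfies
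$$\mathbb P_1[\text{accept}]-\mathbb P_0[\text{accept}]\ge\frac12-\frac1{20}-p^2>0.44 .$$

On the other hand, (4.1) and $d\le\log n$ give
$$\delta^2=\frac{2}{\gamma pm}\le\frac{40d}{\sqrt m}=o(1).$$
For large $n$, Lemma 4.2 thus implies $T\ge rM/5\ge n/45$. We conclude that
$$Q\ge\frac{(k+1)n}{45}=\Omega(n\log m)=\Omega\!\left(\frac{n\log n}{r}\right).\qquad\square$$

Theorem 1.1 follows from Theorems 1.2 and 1.3. The upper bound was proved for deterministic PNDTs under adversarial noise, and the lower bound for randomized PNDTs under random noise, so all four combinations are covered.

## 5 Evaluating the hard formula with a linear number of queries

In this section we prove Theorem 1.4. We need two tests that search a block for a defect. Both use the idea behind the OR algorithms of [9, 6]: as the list of suspects shrinks, each suspect can be queried more often.

An *$(a,\eta)$-filter* takes an ordered list $S$ of variables and estimates each by a majority with error probability at most $\eta$. It keeps the first $\lceil|S|/a\rceil$ variables estimated to be $0$, or all of them if there are fewer. The first defect of $S$ is lost only if its own estimate is wrong or at least $|S|/a$ estimates are wrong. This has probability at most $(a+1)\eta$.

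Each test applies filters to a block $X_u$, reads the surviving variables, and *rejects* $u$ if it finds a defect. With exact reading, an open vertex is never rejected. The costs below use the fact that $|X_u|\ge\log^3n$.

- The *weak test* applies $(2,2^{-t}/6)$-filters for $t=1,\dots,\lceil\log\log n\rceil$. It takes $O(\log\log n)$ rounds and $O(|X_u|)$ queries. It misses a closed vertex with probability at most $1/2$.
- The *strong test* applies one $(\log n,\,1/(2\log^2n))$-filter. It takes two rounds and $O(|X_u|\log\log n)$ queries. It misses a closed vertex with probability at most $1/\log n$.

*Proof of Theorem 1.4.* **Lower bound.** By Theorem 1.3, a PNDT with at most $r$ rounds needs $\Omega((n\log n)/r)=\Omega(n\log\log n)$ queries.

**Upper bound.** Read all the variables $y_w$ and apply the weak test to every block. This costs $O(n)$ queries. Delete each rejected vertex together with its descendants.

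Let $D$ be the set of closed vertices that remain. On the path from the root to a source, the $j$th closed vertex remains with probability at most $2^{-j}$. So each source has at most one ancestor in $D$ in expectation. Since $|X_u|$ is $s$ times the number of sources below $u$,
$$\mathbb E\sum_{u\in D}|X_u|\le sm^d=M. \tag{5.1}$$

Call a remaining vertex of positive height a *candidate* if it has a child $u$ with $F_u=1$. The candidates of height $1$ are already determined. A remaining vertex $v$ of greater height is a candidate exactly when one of its candidate children is open, because its deleted children are all closed.

For $h=2,\dots,d$, process all remaining vertices $v$ of height $h$ in parallel. Let $A$ be the set of candidate children of $v$. The following steps decide whether $A$ contains an open vertex. If a set to be sampled from is empty, the answer is no.

1. Read the block of a uniformly random member of $A$. Stop if that member is open.
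2. Apply the strong test to every member of $A$. Let $A'$ be the set of members not rejected.
3. Read the block of a uniformly random member of $A'$. Stop if that member is open.
4. Read the blocks of all members of $A'$.

Finally, output $1$ if the root is a candidate and a strong test does not reject it. With exact reading, only this last test can cause an error. The number of rounds is $O(\log\log n+d)=O(r)$.

Steps 1 and 3 read the blocks of at most two of the $m$ children of each vertex. They cost $O((n/m)\log n)=O(n)$ queries in total.

For the other steps, condition on the outcomes of the weak tests. These determine $D$ and all the sets $A$. Step 2 is reached with probability $|A\cap D|/|A|$, so it tests $|A\cap D|$ blocks in expectation. Similarly, given $A'$, Step 4 reads $|A'\cap D|$ blocks in expectation. Averaged over the strong tests, this is at most $|A\cap D|/\log n$.

The blocks of the members of $A$ all have the same size. By (5.1), Steps 2 and 4 therefore have expected total cost $O(M\log\log n)$. The same bound holds for the test at the root. Since $d\ge\log\log n$ and $dM\le n$, this is $O(n)$.

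Halt the algorithm if it is about to exceed ten times this bound on its expected total cost. It then makes $O(n)$ queries in the worst case. Its error probability is at most $1/10+1/20+1/\log n<1/4$. □

## 6 Future work

For $r$ between $\log n/(\log\log n)^2$ and $\log n/(30\log\log n)$, our upper and lower bounds for read-once formulas differ by a factor of $O(\log\log n)$. The loss comes from the $\log d$ segments in the proof of Lemma 3.1, and we do not know whether it is necessary. We also do not know whether every read-once formula can be evaluated with $O(n)$ noisy queries in $O(\log n)$ rounds.

Our results concern the hardest formulas of a given size. It would be interesting to determine the tradeoff for an individual read-once formula from the shape of its tree. Such a description would have to account for both $\mathsf{OR}_n$ and $\mathsf{PATH}_{n,r}$.

Finally, Goyal and Saks also determined the number of rounds needed to compute MAX with $O(n)$ noisy comparisons. One can ask for the corresponding tradeoff for formulas made of MIN and MAX gates.
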